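# Coupled Fed-ensemble: The Limits of Variance Reduction through Joint Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Fed-ensemble trains $K$ independently initialized networks, and its generalization guarantee is a variance of order $1/K$. We ask how much the server can gain by making the initializations dependent while keeping the law of each one. We study infinitely wide fully connected networks with Lipschitz non-polynomial activations. The dataset and test point are fixed, have unit-norm inputs, and are known to the server except for their orientation in $\mathbb R^d$, where $d\to\infty$.

For the mean prediction under square loss, two antithetic networks remove all variance. We show that no such shortcut exists for predictive probabilities other than $1/2$. Our sharp results concern *balanced* instances, which exist for every architecture above and include all instances of bias-free networks with odd activations. On these, the least variance over all couplings of $K=d^{A+o(1)}$ networks, $A\ge1$, is of order $K^{-1}\sqrt{\log d/\log K}$. The rate $1/K$ can be improved to $o(1/K)$ exactly when $K$ is superpolynomial in $d$. For fixed $K$ we find the limiting optimum, and a jointly Gaussian coupling attains it. For $K\le d^A$ with $A<1/25$, the $\Omega(1/K)$ bound also holds on unbalanced instances and, under a nondegeneracy condition, for logits trained with cross-entropy.

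## 1 Introduction

Shi, Lai, Al Kontar and Chowdhury [1] proposed Fed-ensemble, in which a server circulates $K$ networks, called modes, among its clients. In the neural tangent kernel (NTK) regime the trained modes are independent draws from one Gaussian process [1, Theorem 4.2]. Their average therefore has variance $O(1/K)$ [1, Corollary 4.1], and their spread provides a predictive distribution.

Independence is a choice made by the server, and it need not be a good one. Under square loss, two modes with opposite output layers reproduce the predictive mean exactly. That cancellation relies on linearity. Class votes, predictive intervals, and logits trained with cross-entropy are all nonlinear in the initial function. Still, a server that knew the data and the test point could stratify the modes and estimate any predictive probability with variance $O(1/K^2)$. A federated server sees neither. Could some joint law of the initializations, possibly far from Gaussian, work at all inputs at once?

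In this paper we show that in high dimension it cannot. Our contributions are the following.

- **Lower bound:** On balanced instances, no coupling of polynomially many modes cancels the even Hermite components of high order of the statistic being averaged (Theorem 4.2). Theorem 4.4 extends the argument to other losses.
- **Matching construction:** A halving procedure cancels the components of low degree in the input (Theorem 4.3). For predictive probabilities other than $1/2$ on balanced instances, the two bounds agree up to constants (Corollary 4.1).
- **Exact optimum for fixed $K$:** On balanced instances, as $d\to\infty$, the optimization over all couplings reduces to one over $K\times K$ correlation matrices (Theorem 4.1). For a 5% tail probability, no coupling saves even 23% of the variance.

## 2 Related Work

**Initialization noise in wide networks.** The limit model is due to [2, 3]. Antisymmetric initialization [4] and the auxiliary network of Huang, Lam and Zhang [5] remove its variance for the square-loss prediction. Kobayashi et al. [6] separate the noise of the initial function from that of the kernel. Our results show that for nonlinear statistics, coupling the modes generally cannot do what [4, 5] do for the mean.

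**Coupled Monte Carlo.** Simplex random features [7] are optimal within a class of geometric couplings, and [8] designs couplings of random features by optimal transport. Farell [9] computes the effect of jointly Gaussian noise sharing, one Hermite order at a time. The Gaussian calculation and the simplex configuration are thus not new. What is new here, to our knowledge, is a lower bound over *all* couplings of nonlinear random functions.

**Gaussian chaos and discrepancy.** Peccati and Tudor [10] showed that asymptotically Gaussian Wiener chaoses are asymptotically jointly Gaussian. This is the phenomenon behind Theorem 4.1. A normal approximation with additive error $d^{-c}$ is too coarse once $K\gg d^c$, so we prove an estimate whose error shrinks with the correlation of the two modes. We combine it with the positivity of even powers, as in Welch's bound [11], and with a trace–rank inequality of the kind used by Vybíral [12]. Bounding a tensor network by ordering its vertices is a known device; compare [13]. Repeated halving comes from discrepancy theory [14] and kernel thinning [15].

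## 3 Coupled Fed-ensemble

### 3.1 The limit model

All results concern the infinite-width limit. The initial function $G$ of a mode is a centered Gaussian process on the unit sphere of $\mathbb R^d$ with covariance
$$\mathcal K(x,x')=\sum_{q\ge0}\kappa_q\langle x,x'\rangle^q .$$
We assume that the $\kappa_q\ge0$ do not depend on $d$, that infinitely many are positive, and that $\sum_q q\kappa_q<\infty$. The tangent kernel $\Theta$ is also a fixed, non-polynomial power series in $\langle x,x'\rangle$ with nonnegative summable coefficients. These assumptions hold for fully connected networks of any depth with a Lipschitz non-polynomial activation, such as ReLU or tanh [2, 16].

An **instance** consists of pairwise non-collinear unit vectors $z_0,\dots,z_n\in\mathbb R^r$ and labels $Y\in\mathbb R^n$. An **orientation** is an isometry $U:\mathbb R^r\to\mathbb R^d$. The clients hold the inputs $X=(Uz_1,\dots,Uz_n)$, and the test point is $x=Uz_0$.

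Under square loss, and without the step-size remainder, the mode started from $G_k$ converges to [1]
$$f_k(x)=m+\sum_{i=0}^n\alpha_iG_k(Uz_i),$$
where $m=\Theta(x,X)\Theta(X,X)^{-1}Y$ and $\alpha^\top=(1,-\Theta(x,X)\Theta(X,X)^{-1})$. Neither $m$, $\alpha$ nor the variance $\sigma^2>0$ of $f_k(x)$ depends on $U$ or $d$. Put
$$Z_k(U)=\frac{f_k(x)-m}{\sigma},\qquad \beta_q=\frac{\kappa_q}{\sigma^2}\Big\|\sum_i\alpha_iz_i^{\otimes q}\Big\|^2 .$$
Then $Z_k(U)$ is standard normal and $\sum_q\beta_q=1$.

The instance is **balanced** if $\beta_0=0$. This holds for every instance when $\kappa_0=0$, as for bias-free networks with odd activations. Section 5 gives balanced instances for every architecture.

### 3.2 Couplings

A **coupling** is any joint law of $(G_1,\dots,G_K)$ in which each $G_k$ has the law of $G$. Fix a measurable **readout** $\phi:\mathbb R\to[0,1]$. The ensemble estimates $\mu=\mathbb E\phi(Z_k)$ by averaging over its modes, and every coupling gives an unbiased estimate. The best achievable variance is
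$$V_K(d)=\inf_{\text{couplings}}\ \sup_U\ \operatorname{Var}\Big(\frac1K\sum_{k=1}^K\phi(Z_k(U))\Big).$$

The main example is the **vote** $\phi(z)=\mathbf 1[z>t]$, which estimates the predictive probability of $f(x)>m+\sigma t$. Taking $t=-m/\sigma$ gives the share of modes that predict the positive class.

**Remark 3.1.** The coupling may depend on the labels, on all inner products between the inputs, and on $\phi$. Only $U$ is hidden, so our lower bounds apply a fortiori to a federated server. If $U$ were known, the quantiles of the $Z_k$ could be placed on a randomly shifted grid, and a vote would have variance at most $1/(4K^2)$.

Our construction selects $K$ initializations from a larger pool. For an initial function $G$, let $u_G(U)=\phi(Z(U))-\mu$, viewed in $L^2$ of a uniformly random orientation.

> **Algorithm 1: Initialization by halving**
> 1. Draw $2^JK\ge K^2$ independent initial functions.
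> 2. While more than $K$ remain, split them into two equal halves whose sums of $u_G$ are as close as possible. Keep one half, chosen by a fair coin.
> 3. Shuffle the survivors, and compose all of them with one uniformly random orthogonal map of $\mathbb R^d$.

**Remark 3.2.** Algorithm 1 uses the information allowed in Remark 3.1, and we do not claim that it is efficient. Its purpose is to show that the lower bound on $V_K(d)$ is sharp.

## 4 Optimal variance of coupled ensembles in high dimension

Proofs are in Section 7.

### 4.1 Hermite decomposition of the variance

Let $\hat\phi_p$ be the coefficients of $\phi$ in the orthonormal Hermite basis, and let
$$h(\rho)=\sum_{p\ge1}\hat\phi_p^2\rho^p .$$
By Mehler's formula, $h(\rho)$ is the covariance of $\phi(Z)$ and $\phi(Z')$ when $Z,Z'$ are jointly standard normal with correlation $\rho$. Independent modes give variance $h(1)/K$.

For a correlation matrix $C$, the *Gaussian coupling* is $G_k=\sum_j(C^{1/2})_{kj}G_j'$ with independent $G_j'$. It arises when the modes share their hidden layers and have correlated output weights. Its variance is $K^{-2}\sum_{k,k'}h(C_{kk'})$.

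### 4.2 Lower bounds and a matching construction

**Theorem 4.1 (fixed ensemble size).** For every balanced instance, readout and fixed $K$,
$$\lim_{d\to\infty}V_K(d)=\min_C\frac1{K^2}\sum_{k,k'}h(C_{kk'}),$$
where $C$ ranges over $K\times K$ correlation matrices.

The main result lets $K$ grow with $d$.

**Theorem 4.2 (polynomial ensemble size).** Let $A\ge0$ and $K\le d^{A+o(1)}$.

(i) For every balanced instance,
$$\liminf_{d\to\infty}KV_K(d)\ \ge\sum_{p\text{ even},\ p>25A}\hat\phi_p^2 .$$

(ii) For every instance, if $A<1/25$,
$$\liminf_{d\to\infty}KV_K(d)\ \ge\sum_{p\text{ even},\ p\ge2}\hat\phi_p^2(1-\beta_0)^p .$$

Let $\beta(\lambda)=\sum_q\beta_q\lambda^q$, and define $\theta_j\ge0$ by $h(\beta(\lambda))=\sum_j\theta_j\lambda^j$.

**Theorem 4.3 (construction).** For every instance, if $A>0$ and $K\ge d^{A-o(1)}$, then Algorithm 1 gives
$$\limsup_{d\to\infty}KV_K(d)\le4\sum_{j\ge A}\theta_j .$$

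**Corollary 4.1.** Let the instance be balanced.

(i) Suppose $\phi(z)+\phi(-z)$ is not almost everywhere constant. Then $KV_K(d)\to0$ as $d\to\infty$ if and only if $\log K/\log d\to\infty$.

(ii) For a vote with $t\ne0$ there are constants $c,c'>0$, independent of $A$, such that for all $A\ge1$ and $K=d^{A+o(1)}$,
$$\frac{c}{\sqrt A}\le\liminf_{d\to\infty}KV_K(d)\le\limsup_{d\to\infty}KV_K(d)\le\frac{c'}{\sqrt A}.$$

(iii) For a vote with $|t|\ge\sqrt2-1$ and fixed $K\ge2$, the simplex coupling, with $C_{kk'}=-1/(K-1)$ for $k\ne k'$, is asymptotically optimal:
$$\lim_{d\to\infty}KV_K(d)=h(1)+(K-1)\,h\Big(\frac{-1}{K-1}\Big)\ \ge\ \mu(1-\mu)-\frac{e^{-t^2}}{2\pi}.$$

**Remark 4.1.** The hypothesis of (i) is necessary. If $\phi(z)+\phi(-z)$ is constant, as for the vote with $t=0$, the pair $(G,-G)$ has variance zero. The hypothesis of (iii) holds whenever $\mu\le1/3$ or $\mu\ge2/3$.

### 4.3 Other losses

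Suppose the modes are trained for a fixed number of steps with a loss of bounded derivative, such as binary cross-entropy. At infinite width the logit of mode $k$ then has the form
$$\Phi_{\omega_k}\big(G_k(Uz_0),\dots,G_k(Uz_n)\big).\tag{1}$$
Here $\omega_k$ records which clients trained the mode at each step, and $\Phi_\omega$ is a linear function plus a bounded one.

Let $\omega_k$ have a fixed law on a finite set and be independent of $G_k$. A coupling may now correlate the pairs $(G_k,\omega_k)$ arbitrarily. Define $V_K(d)$ for the average of (1), which is the prediction rule of [1].

**Theorem 4.4.** Let each $\Phi_\omega$ be a linear function plus a bounded measurable one, and let $\bar\Phi=\mathbb E_\omega\Phi_\omega$. Suppose $\bar\Phi(g)+\bar\Phi(-g)$ is not almost everywhere constant. Then $\liminf_d KV_K(d)>0$ whenever $K\le d^{A+o(1)}$ with $A<1/25$. If $\kappa_0=0$ and $\Phi_\omega$ does not depend on $\omega$, this holds for every $A$.

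## 5 Examples

**Balanced instances for every architecture.** Let $z_0,e_1,\dots,e_n$ be orthonormal and $z_i=az_0+\sqrt{1-a^2}\,e_i$. Writing $\Theta$ as a function of the inner product,
$$\sum_{i=0}^n\alpha_i=1-\frac{n\Theta(a)}{\Theta(1)+(n-1)\Theta(a^2)} .$$
Since $\Theta$ is strictly increasing on $[0,1]$, this is positive at $a=0$ and, for large $n$, negative at $a=1/2$. At a zero in between, $\beta_0=0$. So the lower bounds for balanced instances are worst-case lower bounds for ReLU networks too.

**The largest possible saving.** The table evaluates Corollary 4.1(iii). It shows the fraction of the variance of independent modes that an optimal coupling removes as $d\to\infty$.

| Predictive probability $\mu$ | 0.25 | 0.10 | 0.05 | 0.01 |
|---|---|---|---|---|
| $K=2$ | 33.3% | 11.1% | 5.3% | 1.0% |
| Supremum over fixed $K$ | 53.9% | 34.2% | 22.4% | 7.2% |

**Cross-entropy.** Take one training point with label $+1$, and $\tau\ge2$ gradient steps of size $\eta$ on the logistic loss. Then $\Phi(g_0,g_1)=g_0+\eta\Theta(z_0,z_1)\Delta(g_1)$, where
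$$\Delta(g)=\sum_{j=0}^{\tau-1}\frac1{1+e^{\xi_j}},\qquad \xi_0=g,\qquad \xi_{j+1}=\xi_j+\frac{\eta\Theta(z_1,z_1)}{1+e^{\xi_j}} .$$
We have $\Delta(g)+\Delta(-g)\to\tau$ as $g\to\infty$, while $2\Delta(0)<\tau$. Hence Theorem 4.4 applies whenever $\Theta(z_0,z_1)\neq0$.

## 6 Conclusion & potential extensions

For the square-loss mean, the $1/K$ variance of Fed-ensemble can be removed entirely. For predictive probabilities other than $1/2$ on balanced instances in high dimension, coupling polynomially many modes gains only a constant factor, which we have determined up to its order.

Three questions remain. We prove the lower bound on unbalanced instances only for $A<1/25$. Our bounds are asymptotic in $d$ with $n$ fixed, and it would be useful to let $n$ grow. Finally, we do not know the exact limit of $KV_K(d)$ as a function of $A$; the constant 25 has not been optimized.

## 7 Proofs of Theorems 4.1–4.4 and Corollary 4.1

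We draw the orientation at random and regard each mode as a function of it. Section 7.1 proves estimates for a single mode. They depend only on the marginal law, so they hold under every coupling. Section 7.2 shows that they determine the correlations between any two modes. Sections 7.3–7.5 deduce the results.

### 7.1 Notations and some lemmas

To treat all the lower bounds together, let
$$Z=L\,(G(Uz_0),\dots,G(Uz_n))^\top\in\mathbb R^s,$$
where $L$ has full row rank. A mode outputs $\Phi_\omega(Z)$, with mean $\mu$. For Theorems 4.1 and 4.2 take $L=\alpha^\top/\sigma$ and $\Phi_\omega=\phi$. For Theorem 4.4 take $L=I$. Constants may depend on everything except $d$, $K$ and the coupling.

Represent
$$G(x)=\sum_q\sqrt{\kappa_q}\,\langle T_q,x^{\otimes q}\rangle,$$
where the tensors $T_q$ have independent standard normal entries. Any coupling of the $G_k$ lifts to these tensors, by sampling them conditionally on each $G_k$. The degree-$q$ part of the $j$-th coordinate of $Z$ is $\langle T_q,U^{\otimes q}\zeta_{q,j}\rangle$, where $\zeta_{q,j}=\sqrt{\kappa_q}\sum_iL_{ji}z_i^{\otimes q}$. Write $Z_{\le Q}$ for the sum of the parts of degree at most $Q$.

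The degree-$q$ part has covariance
$$B_q=\kappa_qL\,[\langle z_i,z_j\rangle^q]_{ij}\,L^\top .$$
The matrix in brackets tends to $I$, so $B_q\succ0$ for infinitely many $q$. In the scalar case $B_q=\beta_q$.

Let $W$ be a $d\times r$ standard Gaussian matrix independent of the modes, and put $S=W^\top W/d$ and $U=WS^{-1/2}/\sqrt d$. Then $U$ is a uniform orientation. Functions of $W$ carry the inner product of $L^2(W)$. With $u_k=\Phi_{\omega_k}(Z_k)-\mu$,
$$V_K(d)\ge\inf_{\text{couplings}}K^{-2}\,\mathbb E\Big\|\sum_ku_k\Big\|^2.\tag{2}$$
For independent orientations $U,U'$, the quantity $\gamma=\max_{i,j}|\langle Uz_i,U'z_j\rangle|$ satisfies
$$\mathbb E\gamma^{2p}=O(d^{-p})\quad\text{for each fixed }p.\tag{3}$$

Call a random variable **tame** if each of its moments is bounded uniformly in $d$. We use the following standard Gaussian facts [17, 18].

- **(G1)** An $N_1\times N_2$ standard Gaussian matrix has operator norm $\sqrt{\max(N_1,N_2)}$ times a tame variable. All moments of the norm of a Gaussian vector in a Hilbert space are comparable.
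- **(G2)** For a function $F$ of a standard Gaussian vector, $\|F-\mathbb EF\|_{L^p}\le C_p\||\nabla F|\|_{L^p}$.
- **(G3)** If $\xi,\xi'$ are jointly Gaussian, each with covariance $B\succ0$, and have cross-covariance $H$, then $|\operatorname{Corr}(f(\xi),g(\xi'))|\le\|B^{-1/2}HB^{-1/2}\|_{op}$.
- **(G4)** For an order-$q$ tensor $M$ on $\mathbb R^{dr}$, let $I(M)$ be the projection of $\langle M,\operatorname{vec}(W)^{\otimes q}\rangle$ on the $q$-th Wiener chaos. Then $\langle F,I(M)\rangle=\mathbb E_W\langle M,\nabla^qF\rangle$. Also $\langle I(M),I(M')\rangle$ is the sum of the contractions of $M$ with $M'$ over all bijections between their legs.

For a tensor $M$ of order $\nu$ and a set $E$ of its legs, let $\|M\|_E$ be its operator norm as a map from the legs in $E$ to the others. For empty $E$ this is the Frobenius norm. Define the **flat norm**
$$\|M\|_\flat=\max_E\ d^{\min(|E|,\nu-|E|)/4}\,\|M\|_E .$$

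**Lemma 7.1.** Consider a connected network of $N\ge3$ tensors in which every leg is contracted with a leg of a different tensor. The absolute value of the contraction is at most $d^{-(N-1)/24}$ times the product of the flat norms.

*Proof.* Order the vertices. View each tensor as a map from the legs that join it to earlier vertices to those that join it to later ones. The contraction is the composition of these maps, each tensored with an identity. A vertex with $i$ earlier and $j$ later distinct neighbors therefore contributes at most $d^{-\min(i,j)/4}$ times its flat norm.

Choose the order uniformly at random. For a vertex with $\Delta\ge2$ distinct neighbors, $i$ is uniform on $\{0,\dots,\Delta\}$, so
$$\mathbb E\min(i,j)=\frac{\lfloor\Delta^2/4\rfloor}{\Delta+1}\ge\frac\Delta6 .$$
There are at least $N-1$ adjacent pairs, and since $N\ge3$ each contains a vertex with $\Delta\ge2$. Hence some order has $\sum\min(i,j)\ge(N-1)/6$. ∎

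For a fixed symmetric tensor $\zeta$ of order $q\ge1$ on $\mathbb R^r$, view $M(\zeta)=d^{-q/2}T_q\otimes\zeta$ as an order-$q$ tensor on $\mathbb R^{dr}$. Put $J(\zeta)=I(M(\zeta))$. By (G4), for modes $k,k'$ and tensors of the same order,
$$\langle J_k(\zeta),J_{k'}(\zeta')\rangle=\langle\zeta,\zeta'\rangle\,\Gamma^q_{kk'},\qquad \Gamma^q_{kk'}=d^{-q}\sum_{\pi}\langle T_{k,q},\pi T_{k',q}\rangle,\tag{4}$$
where $\pi$ ranges over permutations of the legs.

The map $W\mapsto U$ is not smooth everywhere. Fix a smooth compactly supported matrix function $\chi$ with $\chi(S)=S^{-1/2}$ for $\|S-I\|_{op}\le1/2$. Let $\tilde Z$ be $Z_{\le Q}$ with $U$ replaced by $W\chi(S)/\sqrt d$. The two agree outside a set of $W$ of probability $e^{-\Omega(d)}$.

**Lemma 7.2.** For fixed $\zeta$, $Q$ and $\nu\ge1$, the following are tame:

(a) $\|M(\zeta)\|_\flat$;

(b) $\|\nabla^\nu\tilde Z_j\|_\flat$ for each coordinate $j$, as a function of both the $T_q$ and $W$;

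(c) $\sqrt d\,\|\langle T_q,U^{\otimes q}\zeta\rangle-J(\zeta)\|$;

(d) $\sqrt d\,(\Gamma^q_{kk}-1)$.

*Proof.* By (G1), an order-$\nu$ tensor on $\mathbb R^d$ with independent $N(0,d^{-\nu})$ entries has tame flat norm. This gives (a).

(b) Each $\tilde Z_j$ is a finite sum of terms $c(S)y$. Here $c$ and its derivatives are bounded, and $y=d^{-q/2}\langle T_q,w_{a_1}\otimes\dots\otimes w_{a_q}\rangle$ for columns $w_a$ of $W$.

A derivative $\nabla^{\nu_0}y$ is a finite sum of tensors obtained by contracting $q-\nu_0$ legs of $d^{-q/2}T_q$ with columns of $W$. Given $W$, each has independent Gaussian entries whose variance is $d^{-\nu_0}$ times a tame factor. So $\|\nabla^{\nu_0}y\|_\flat$ is tame.

Up to bounded scalars and permutations of legs, each term of $\nabla^\nu(c(S)y)$ is the tensor product of some $\nabla^{\nu_0}y$ with first and second derivatives of entries of $S$. Each extra factor has Frobenius norm $d^{-1/2}$ times a tame variable. It has at most two legs, so it raises the weight in the flat norm by at most $d^{1/2}$. This proves (b).

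(c) Let $y=d^{-q/2}\langle T_q,W^{\otimes q}\zeta\rangle$. Then
$$\mathbb E\|\langle T_q,U^{\otimes q}\zeta\rangle-y\|^2=\mathbb E\|\zeta-(S^{1/2})^{\otimes q}\zeta\|^2=O(1/d).$$
Also $\mathbb E\|y\|^2=\mathbb E\langle\zeta,S^{\otimes q}\zeta\rangle=\|\zeta\|^2+O(1/d)$, and
$$\mathbb E\,\Gamma^q_{kk}=d^{-q}\sum_\pi d^{\operatorname{cycles}(\pi)}=1+O(1/d).$$
Since $J(\zeta)$ is an orthogonal projection of $y$, (4) gives $\mathbb E\|y-J(\zeta)\|^2=O(1/d)$. Higher moments follow from (G1).

(d) The function $(\Gamma^q_{kk})^{1/2}$ of $T_{k,q}$ is $O(d^{-1/2})$-Lipschitz and has second moment $1+O(1/d)$. Apply (G2). ∎

### 7.2 Correlations between two arbitrarily coupled modes

A **probe** consists of vectors $b,a_1,\dots,a_{q_0}\in\mathbb R^s$ such that
$$B_qa_q=(a_q^\top B_qa_q)\,b\qquad(1\le q\le q_0).\tag{5}$$
Put $v=\sum_qa_q^\top B_qa_q$ and
$$c_p=\frac1{\sqrt{p!}}\,\frac{d^p}{d\lambda^p}\,\mathbb E\,\Phi_\omega(Z+\lambda b)\Big|_{\lambda=0}.$$
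For mode $k$, let $M_{k,q}=M_k(\sum_ja_{q,j}\zeta_{q,j})$, and define
$$Y_k=\sum_{q=1}^{q_0}I(M_{k,q}),\qquad\rho_{kk'}=\langle Y_k,Y_{k'}\rangle .$$
Our test functions are the normalized Wick powers of $Y_k$,
$$w_{k,p}=\frac1{\sqrt{p!}}\sum_{q_1,\dots,q_p=1}^{q_0}I(M_{k,q_1}\otimes\dots\otimes M_{k,q_p}).$$

**Proposition 7.1.** Fix a probe and an integer $p_1$. Let $K\le d^{A+o(1)}$, $\delta=d^{-1/25}$ and $e_p(\rho)=\delta(|\rho|+\delta)^{p-1}$. There are uniformly bounded random variables $c_{k,p}$ with $\mathbb Ec_{k,p}=c_p$ such that the following holds with probability $1-o(1)$, uniformly over couplings. For all $k,k'$ and $1\le p,p'\le p_1$,
$$\rho_{kk}=v+O(\delta),\tag{6}$$
$$\langle w_{k,p},w_{k',p'}\rangle=\mathbf 1[p=p']\,\rho_{kk'}^p+O(e_p(\rho_{kk'})),\tag{7}$$
$$\langle u_k,w_{k',p}\rangle=c_{k,p}\,\rho_{kk'}^p+O(e_p(\rho_{kk'})).\tag{8}$$
If $B_0=0$ and $\Phi_\omega$ does not depend on $\omega$, then (8) holds with $c_p$ in place of $c_{k,p}$.

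*Proof.* Fix $Q\ge q_0$, to be chosen in Step 2, and then a small $\epsilon>0$. By Markov's inequality and a union bound, any finite list of tame statistics is at most $d^\epsilon$ for all $K$ modes with probability $1-o(1)$. We apply this to the quantities of Lemma 7.2, taking in (b) the norms in $L^a(W)$ for a large fixed $a$.

Below, only boundedly many such quantities are multiplied together. So for small $\epsilon$, their product times $d^{-1/24}$ is at most $\delta$. We work on this event. Equation (6) follows from (4) and Lemma 7.2(d).

*Step 1: Wick powers.* By (G4), $\sqrt{p!\,p'!}\,\langle w_{k,p},w_{k',p'}\rangle$ is a finite sum of bipartite networks with $p$ left and $p'$ right vertices. Call a vertex *paired* if its component has exactly two vertices. Summing such a component over its order $q$ and the matchings of its legs gives $\rho_{kk'}$.

If all left vertices are paired, then $p=p'$, and these terms sum to $p!\rho_{kk'}^p$. Otherwise, fix which vertices are paired with which, and fix the larger components. Suppose these contain $j\ge1$ left vertices. Each of them also contains a right vertex, so Lemma 7.1 bounds their product by $\delta^j$. The paired components sum to $\rho_{kk'}^{p-j}$. This proves (7), and in particular $\|w_{k,p}\|=O(1)$.

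*Step 2: removing high degrees.* Let $B_{>Q}=\sum_{q>Q}B_q\succ0$ and
$$\Psi_\omega(z)=\mathbb E\,\Phi_\omega\big(z+N(0,B_{>Q})\big).$$
This function is smooth, and its derivatives of positive order are bounded. Put $R=\Phi_\omega(Z)-\Psi_\omega(Z_{\le Q})$.

Given $\omega$ and $T_0,\dots,T_Q$, each $R(W)$ has mean zero and bounded variance. The parts of $Z(U)$ and $Z(U')$ of degree above $Q$ have cross-covariance $O(\gamma^{Q+1})$. By (G3),
$$|\mathbb E[R(W)R(W')\mid W,W']|=O(\gamma^{Q+1}).$$
By (3), the covariance operator of $R$ on $L^2(W)$ has Hilbert–Schmidt norm $O(d^{-(Q+1)/2})$.

Let $\Pi$ project on the polynomials of degree at most $p_1q_0$. This space has dimension $O(d^{p_1q_0})$ and contains every test function. Hence
$$\mathbb E\|\Pi R\|^2=O(d^{\,p_1q_0-(Q+1)/2}).$$
Choose $Q$ so that the exponent is at most $-2p_1-A-1$. Then, with probability $1-o(1)$, $\|\Pi R_k\|\le d^{-p_1}$ for all $k$. Likewise $\|Z_{k,\le Q}-\tilde Z_k\|\le d^{-p_1}$ for all $k$, since this norm is exponentially small in expectation. The test functions have mean zero, so
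$$\langle u_k,w_{k',p}\rangle=\langle\Psi_{\omega_k}(\tilde Z_k),w_{k',p}\rangle+O(\delta^p).$$

*Step 3: integration by parts.* Let $\mathcal D=\sum_q\langle M_{k',q},\nabla^q\rangle$, a differential operator in $W$ with constant coefficients. By (G4),
$$\langle\Psi_{\omega_k}(\tilde Z_k),w_{k',p}\rangle=\frac1{\sqrt{p!}}\,\mathbb E_W\,\mathcal D^p\big[\Psi_{\omega_k}(\tilde Z_k)\big].$$

We first show that $\mathcal D\tilde Z_k$ is nearly constant. By (G4), Lemma 7.2(c), (4) and (5), its mean is
$$\mathbb E_W[\tilde Z_kY_{k'}]=\sum_{q=1}^{q_0}\Gamma^q_{kk'}B_qa_q+O(\delta)=\rho_{kk'}b+O(\delta).$$
The gradient of each coordinate is a sum of contractions of $M_{k',q}$ with $q$ legs of a derivative of $\tilde Z_k$ of order $q+1$. Each contraction has norm at most $d^{-1/4}$ times the two flat norms. By (G2),
$$\|\mathcal D\tilde Z_k-\rho_{kk'}b\|_{L^a(W)}=O(\delta).\tag{9}$$

Now expand $\mathcal D^p[\Psi_{\omega_k}(\tilde Z_k)]$ by Faà di Bruno's formula. A term is specified by the orders of the $p$ tensors $M_{k',q_i}$, a partition of all their legs into blocks, and a coordinate of $\tilde Z_k$ for each block. It equals a bounded partial derivative of $\Psi_{\omega_k}$ times a bipartite network. The left vertices are the $M_{k',q_i}$. The right vertices are derivative tensors of $\tilde Z_k$, one for each block.

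Group the terms as in Step 1. Summing a paired component over its order gives a coordinate of $\mathcal D\tilde Z_k$. By Lemma 7.1, Hölder's inequality and (9), a group with $j\ge1$ unpaired left vertices has expectation $O(\delta^j(|\rho_{kk'}|+\delta)^{p-j})$. The fully paired terms sum to
$$\nabla^p\Psi_{\omega_k}(\tilde Z_k)\big[(\mathcal D\tilde Z_k)^{\otimes p}\big].$$
Apply (9) again, and replace $\tilde Z_k$ by $Z_{k,\le Q}$ at an exponentially small cost. This gives (8) with
$$c_{k,p}=\frac1{\sqrt{p!}}\,\mathbb E_W\,\partial_b^p\Psi_{\omega_k}(Z_{k,\le Q}).$$
These variables are bounded and have mean $c_p$.

*Step 4: concentration of the coefficients.* Suppose $B_0=0$ and $\Phi_\omega$ does not depend on $\omega$. Then $c_{k,p}$ is a function of $T_{k,1},\dots,T_{k,Q}$. The covariance kernel of $Z_{\le Q}$ is $O(\gamma)$, so by (3) its covariance operator has norm $O(d^{-1/2})$. The linear map from the tensors to $Z_{\le Q}\in L^2(W)$ therefore has norm $O(d^{-1/4})$.

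It follows that $c_{k,p}$ is $O(d^{-1/4})$-Lipschitz, and by (G2) the variable $d^{1/4}(c_{k,p}-c_p)$ is tame. So $c_{k,p}=c_p+O(\delta)$ for all $k$ with probability $1-o(1)$. The difference is absorbed in the error of (8). ∎

### 7.3 The lower bounds

Let $u=\sum_ku_k$. For a finite set $\mathcal P$ of orders, take $w=\sum_k\sum_{p\in\mathcal P}c_{k,p}w_{k,p}$. Since $\|u\|^2\ge2\langle u,w\rangle-\|w\|^2$, Proposition 7.1 gives, with probability $1-o(1)$,
$$\|u\|^2\ge\sum_{p\in\mathcal P}\sum_{k,k'}\Big(c_{k,p}c_{k',p}\,\rho_{kk'}^p-O(e_p(\rho_{kk'}))\Big).\tag{10}$$
In the last case of the proposition, $c_p$ may replace $c_{k,p}$ throughout.

We claim that if $\mathcal P$ consists of even orders $p>25A$, then
$$\liminf_{d\to\infty}KV_K(d)\ge\sum_{p\in\mathcal P}c_p^2v^p\tag{11}$$
in each of two cases.

*Case 1: $B_0=0$ and $\Phi_\omega$ does not depend on $\omega$.* Discard the orders with $c_p=0$. For any $\eta>0$, Young's inequality bounds each error in (10) by $\eta c_p^2\rho_{kk'}^p+C_\eta\delta^p$. Since $p>25A$, we have $K^2\delta^p=o(K)$. Every $\rho_{kk'}^p$ is nonnegative, so we may keep only the diagonal terms. By (6),
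$$\|u\|^2\ge(1-\eta)K\sum_{p\in\mathcal P}c_p^2v^p-o(K).$$
Use (2) and let $\eta\to0$.

*Case 2: $A<1/25$.* The total error in (10) is $O(K^2\delta)=o(K)$. The main term of order $p$ is the squared Hilbert–Schmidt norm of
$$\sum_kc_{k,p}\,Y_k^{\otimes p/2}\otimes Y_k^{\otimes p/2}.$$
This operator has rank at most $K$ and trace $\sum_kc_{k,p}\rho_{kk}^{p/2}$. Its squared norm is thus at least the squared trace divided by $K$, which is
$$K^{-1}v^p\Big(\sum_kc_{k,p}\Big)^2-o(K).$$
The $c_{k,p}$ are bounded, so the exceptional event changes the expectation of this quantity by $o(K)$. Jensen's inequality and (2) give (11).

**Proof of Theorem 4.2.** Take $s=1$ and $b=a_q=1$. Then $c_p=\hat\phi_p$ and $v=\beta_1+\dots+\beta_{q_0}$. Apply (11), let $q_0\to\infty$, and enlarge $\mathcal P$. ∎

**Proof of Theorem 4.4.** The even part of $\bar\Phi$ is bounded and nonconstant, so it is not a polynomial. Hence $\bar\Phi$ has a nonzero Hermite component, relative to the law of $Z$, of some even order $p>25A$. The corresponding form $b\mapsto c_p$ is not identically zero; choose $b$ with $c_p\ne0$.

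Choose $q\ge1$ with $B_q\succ0$. Set $a_q=B_q^{-1}b/(b^\top B_q^{-1}b)$, and let the other vectors of the probe be zero. Then (5) holds and $v>0$. Apply (11) with $\mathcal P=\{p\}$. ∎

**Proof of Theorem 4.1.** Gaussian couplings give the upper bound. For the lower bound, use the scalar probe above and $\mathcal P=\{1,\dots,p_1\}$ in (10). The errors are $o(1)$ because $K$ is fixed.

The matrix $(\rho_{kk'})$ is positive semidefinite with diagonal $v+o(1)$, and $v<1$. Raising its diagonal to one gives a correlation matrix $C$, and
$$\|u\|^2\ge\sum_{k,k'}h(C_{kk'})-K\big(h(1)-h(v)\big)-K^2\sum_{p>p_1}\hat\phi_p^2-o(1).$$
Bound the first sum by its minimum and use (2). Let $d\to\infty$, and then $q_0,p_1\to\infty$. Since the instance is balanced, $v\to1$. ∎

### 7.4 The halving construction

**Lemma 7.3.** Let $g_1,\dots,g_N$ lie in the unit ball of a Hilbert space. Let $g_i^\perp$ be their components orthogonal to a subspace $E$ of dimension $D\ge1$. There are signs $\varepsilon_i$ with
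$$\Big\|\sum_i\varepsilon_ig_i\Big\|^2\le2\sum_i\|g_i^\perp\|^2+2D .$$

*Proof.* Fix $\tau_i>\|g_i^\perp\|$. On the polytope $\{x\in[-1,1]^N:\sum_ix_ig_i\perp E\}$, minimize
$$F(x)=\Big\|\sum_ix_ig_i^\perp\Big\|^2+2\sum_i\tau_i^2(1-x_i^2).$$
Take a minimizer with the least number $f$ of coordinates in $(-1,1)$.

Suppose $f\ge2D$. The directions $y$ supported on those coordinates with $\sum_iy_ig_i\perp E$ form a space of dimension at least $f/2$. The Gram matrix of the corresponding vectors $g_i^\perp/\tau_i$ has trace at most $f$. So some such $y\ne0$ satisfies $\|\sum_iy_ig_i^\perp\|^2\le2\sum_i\tau_i^2y_i^2$. Then $F$ is concave along $y$, and an endpoint of the feasible segment is a minimizer with smaller $f$. Hence $f<2D$.

Take independent signs with means $x_i$. Then
$$\mathbb E\Big\|\sum_i\varepsilon_ig_i\Big\|^2\le\Big\|\sum_ix_ig_i^\perp\Big\|^2+f\le F(0)+2D .$$
Let $\tau_i\downarrow\|g_i^\perp\|$. ∎

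**Proof of Theorem 4.3.** During Algorithm 1, the pool average of any bounded function of $G$ is a martingale. So after shuffling, each survivor has the law of $G$. The final orthogonal map preserves this law. It also makes the variance at every orientation equal to its average over orientations.

Let $E\subset L^2(W)$ be the polynomials of degree less than $A$. Its dimension is $D=O(d^{\lceil A\rceil-1})=o(K)$. Put $\tau^2=\mathbb E\|u_G^\perp\|^2$.

Pair up a pool of size $2N$, and apply Lemma 7.3 to the differences within pairs. The next increment of the pool average of $u_G$ then has second moment at most $(8N\tau^2+2D)/(4N^2)$. The initial average has second moment at most $1/(4K^2)$. Summing over $N=K,2K,4K,\dots$ gives
$$V_K(d)\le\frac{4\tau^2}K+\frac D{K^2}.$$

It remains to find the limit of $\tau^2$. Let $\theta_{j,d}$ be the expected squared norm of the $j$-th chaos component of $u_G$. For $0\le\lambda\le1$, let $W'=\lambda W+\sqrt{1-\lambda^2}\,W''$, where $W''$ is an independent copy of $W$. Let $U'$ be the orientation given by $W'$. Mehler's formula yields
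$$\sum_j\theta_{j,d}\lambda^j=\mathbb E\,h\Big(\sigma^{-2}\sum_{i,i'}\alpha_i\alpha_{i'}\mathcal K(Uz_i,U'z_{i'})\Big).$$
As $d\to\infty$, $U^\top U'\to\lambda I$ in probability, so the right side tends to $h(\beta(\lambda))$.

The $\theta_{j,d}$ are nonnegative with sum $h(1)$, so convergence of the generating functions implies $\theta_{j,d}\to\theta_j$. Therefore
$$\tau^2\to h(1)-\sum_{j<A}\theta_j=\sum_{j\ge A}\theta_j .\qquad∎$$

### 7.5 Proof of Corollary 4.1

(i) The even part of $\phi$ is bounded and nonconstant, so $\hat\phi_p\ne0$ for infinitely many even $p$. If $\log K/\log d$ is bounded along a subsequence, Theorem 4.2(i) keeps $KV_K(d)$ away from zero there. If $\log K/\log d\to\infty$, apply Theorem 4.3 for every $A$.

For the remaining parts, differentiate the bivariate normal distribution function with respect to its correlation. For a vote this gives
$$h'(\rho)=\frac{e^{-t^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}.\tag{12}$$

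(ii) Let $h_e(\rho)=(h(\rho)+h(-\rho))/2$ and $R_j=\sum_{p\text{ even},\,p>j}\hat\phi_p^2$. Since $t\ne0$, we have $h'(-\rho)\to0$ as $\rho\uparrow1$. So by (12),
$$\sum_jR_j\rho^j=\frac{h_e(1)-h_e(\rho)}{1-\rho}\sim\frac{e^{-t^2/2}}{2\pi\sqrt2}\,(1-\rho)^{-1/2}.$$
By the Tauberian theorem [19, XIII.5], a nonnegative monotone sequence whose generating function is asymptotic to $a(1-\rho)^{-1/2}$ is asymptotic to $a/\sqrt{\pi j}$. With Theorem 4.2(i), this gives the lower bound.

For the upper bound, (12) gives $h(1)-h(\rho)\le\frac14\sqrt{1-\rho}$ on $[0,1]$. Also $1-\beta(e^{-1/A})\le\beta'(1)/A$, and $\beta'(1)$ is finite because $\sum_qq\kappa_q$ is. Hence
$$\sum_{j\ge A}\theta_j\le\frac{h(1)-h(\beta(e^{-1/A}))}{1-e^{-1}}\le\frac{\sqrt{\beta'(1)/A}}{4(1-e^{-1})}.$$
Apply Theorem 4.3.

(iii) By (12),
$$(\log h')'(\rho)=\frac{t^2}{(1+\rho)^2}+\frac{\rho}{1-\rho^2}.$$
This is nonnegative when $t^2\ge-\rho(1+\rho)/(1-\rho)$. The right side has maximum $(\sqrt2-1)^2$ on $(-1,1)$, so $h$ is convex and increasing.

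The off-diagonal entries of a correlation matrix have average at least $-1/(K-1)$. By Jensen's inequality, the simplex attains the minimum in Theorem 4.1. Finally, $h(1)=\mu(1-\mu)$, and convexity gives
$$(K-1)\,h\Big(\frac{-1}{K-1}\Big)\ge-h'(0)=-\frac{e^{-t^2}}{2\pi}.\qquad∎$$
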